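# Convex Auto-Welfare and the Shapley Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-welfare scores a strategy profile by integrating the players' own gradients along the straight line from a reference profile. The resulting loss can be non-convex even when the game is monotone. We ask whether a different path removes the non-convexity. For socially-convex games it does: the players should move one at a time, in uniformly random order. Among rules that ignore idle players this is the only solution, so convexity characterizes Shapley's rule without a symmetry axiom. For monotone games there is no solution, even among all losses that are linear in the game and correct on potential games. If the Jacobian has norm at most one and is $\gamma$-Lipschitz, the least achievable non-convexity is $\Theta(\log\gamma)$. A random detour attains this rate, while the straight line incurs $\Omega(\gamma)$. We apply these results to two-step regret, resource allocation, and minimax games.

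## 1 Introduction

Gemp and Mahadevan (2017) introduced *auto-welfare* to measure the progress of a group of learning agents. The players move from a reference profile $o$ to a profile $x$, and each is credited with the change in her cost caused by her own motion. The total is a path integral of the game map, taken along the straight line.

This loss is convex for convex potential games and affine monotone games, but not for all monotone games. As a result, their main guarantee concerns a surrogate, *one-step* regret. They control ordinary, or *two-step*, regret when the reference is the previous iterate, and they leave open the efficient computation of the best profile in hindsight.

The straight line, however, is a modeling choice. Every path gives the same answer on a potential game, so every path extends online convex optimization to games. *Is there a path, possibly a random one, that makes the loss convex?* We answer this question for socially-convex games and for monotone games. Our contributions are

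- a decomposition of every socially-convex game into convex-concave games between two teams, which shows that the random-order loss is convex (Theorem 1),
- a proof that no other rule ignoring idle players has this property (Theorem 2),
- the optimal order of non-convexity for monotone games (Theorem 3), and a characterization of the straight line (Theorem 4),
- and $O(\sqrt T)$ two-step regret for the random-order loss in socially-convex games, with arbitrary reference profiles (Corollary 1).

## 2 Technical Background

There are $N\ge2$ players. Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior and pays $C_i(x)$. The product $\mathcal X\subset\mathbb R^n$ has diameter $D$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A game $C$ is *regular* if its costs extend to $C^\infty$ functions on $\mathbb R^n$. Its *map* is $F=(\nabla_1C_1,\dots,\nabla_NC_N)$, with Jacobian $J$. The game is *monotone* if $J+J^T\succeq0$ on $\mathcal X$.

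A game is *socially-convex* if $\sum_iC_i$ is convex and each $C_i$ is concave in $x_{-i}$ (Even-Dar, Mansour, and Nadav 2009). The usual definition allows positive weights in the sum, which we absorb into the costs.

In the *team game* $(S,V)$, the players in $S$ pay $V$ and the others pay $-V$. It is *convex-concave* if $V$ is convex in $x_S$ and concave in $x_{-S}$.

The straight-line integral is
$$I(o,x)=\int_0^1\langle F(o+s(x-o)),\,x-o\rangle\,ds .$$
Auto-welfare is $-I(o,x)$ up to a constant. For monotone games,
$$\langle F(o),x-o\rangle\le I(o,x)\le\langle F(x),x-o\rangle. \tag{1}$$

In the online problem, a learner chooses $x^t$ and then sees a game $C^t$ and a reference $o^t$, which determine a loss $f^t$. Its *two-step regret* is $\sum_{t\le T}f^t(x^t)-\min_{u\in\mathcal X}\sum_{t\le T}f^t(u)$.

## 3 Path Rules & Convexity

We keep only the properties that path integrals have in common.

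**Definition 1** (Rule). *Fix $o\in\mathcal X$. A rule assigns to each regular game $C$ a continuous function $L_C:\mathcal X\to\mathbb R$. The assignment must be linear in $C$, and exact: $L_C=P-P(o)$ whenever $F=\nabla P$.*

In particular, $L_C$ depends on $C$ only through $F$.

**Definition 2** (Local Rule). *Call player $j$ idle at $x$ if $x_j=o_j$. A rule is local if $L_C(x)=0$ whenever the costs of all non-idle players vanish on $\{y\in\mathcal X: y_j=o_j\text{ for all idle }j\}$.*

A path rule is local if idle players stay put along the path. Three rules will concern us.

- The **straight-line rule** is $I(o,x)$. It is local.
- The **Shapley rule** moves the players from $o_i$ to $x_i$ one at a time, in a uniformly random order $\pi$. It is also local. Let $x[S]=(x_S,o_{-S})$, and let $B_i$ be the set of players preceding $i$. Then
$$\mathrm{Sh}_C(x;o)=\mathbb E_\pi f_\pi(x),\qquad f_\pi(x)=\sum_i\big(C_i(x[B_i\cup\{i\}])-C_i(x[B_i])\big). \tag{2}$$
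- The **detour rule** is $\mathbb E_z[I(o,z)+I(z,x)]$, where $z$ has a fixed $C^\infty$ density $\rho$ supported in the interior of $\mathcal X$.

### 3.1 Socially-Convex Games

Let $w_k=k!\,(N-1-k)!/N!$ for $0\le k<N$, and let $w_{-1}=w_N=0$. For each set $S$ of players, define
$$Z_S=w_{|S|-1}\sum_{i\in S}C_i-w_{|S|}\sum_{i\notin S}C_i .$$
In every game (see Appendix A.1),
$$Z_{S^c}=-Z_S,\qquad \sum_{S\ni i}Z_S=C_i,\qquad \mathrm{Sh}_C(x;o)=\sum_SZ_S(x[S]). \tag{3}$$

**Theorem 1.** *Let $C$ be socially-convex, not necessarily regular. Then $C$ is the sum of the team games $(S,Z_S/2)$, and each of these is convex-concave. Moreover, $\mathrm{Sh}_C(x;o)$ is convex in $x$ and concave in $o$.*

Our main result is the converse (see Appendices A.2 and A.3).

**Theorem 2.** *For a local rule $L$ at any fixed $o\in\mathcal X$, the following are equivalent.*

*(a) $L$ is the Shapley rule.*

*(b) $L_C$ is convex for every regular socially-convex game $C$.*

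*(c) For every finite set of regular socially-convex games, some deterministic learner has sublinear worst-case two-step regret on sequences from that set.*

We assume no symmetry, no invariance under changes of units, and no continuity in $C$. Locality cannot be dropped, because $\mathrm{Sh}_C(x;o')-\mathrm{Sh}_C(o;o')$ is a rule satisfying (b) for every $o'$.

Call a regular game *Shapley-convex* if $\mathrm{Sh}_C(\cdot\,;o)$ is convex for every $o$. These games form a convex cone containing the regular socially-convex games and convex potential games. By (3), $\mathrm{Sh}_C(x;o)=-\mathrm{Sh}_C(o;x)$, and the gradient of $\mathrm{Sh}_C(\cdot\,;o)$ at $o$ is $F(o)$. Hence Shapley-convex games satisfy (1) with $\mathrm{Sh}_C$ in place of $I$, and so they are monotone.

The cone has a simple description in the plane (see Appendix A.6).

**Proposition 1.** *A regular game between two players with scalar strategies is Shapley-convex if and only if its map is the sum of a convex gradient and the map of a convex-concave zero-sum game, both arising from $C^2$ functions.*

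With three players, convex-concave team games are already too large a class. Take $\mathcal X=[0,1]^3$ and $o=0$. By Theorems 1 and 2, a local rule that is convex on all of them must be the Shapley rule. But the game $(\{1,2\},\,x_3(x_1+x_2)^2)$ has Shapley loss $\frac23x_1x_2x_3$, which is not convex.

### 3.2 Monotone Games

We now allow all rules, local or not. Let $\mathcal M_\gamma$ be the set of regular monotone games for which $\|J\|\le1$ and $J$ is $\gamma$-Lipschitz on $\mathcal X$. The *non-convexity* of a rule is
$$\kappa_L(\gamma)=\inf\{\kappa\ge0:\ L_C+\tfrac\kappa2|x|^2\text{ is convex for all }C\in\mathcal M_\gamma\}.$$

**Theorem 3.** *There are constants $c_1,c_2,\gamma_0>0$, depending only on $\mathcal X$ and $\rho$, such that the following hold for $\gamma\ge\gamma_0$.*

*(a) Every rule has $\kappa_L(\gamma)\ge c_1\log\gamma$.*

*(b) The detour rule has $\kappa_L(\gamma)\le c_2\log\gamma$.*

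*(c) The straight-line and Shapley rules have $\kappa_L(\gamma)\ge c_1\gamma$.*

The proof is in Appendix A.4. Good conditioning does not remove the obstruction. Given a rule and $\epsilon>0$, part (a) supplies a game with $\|J\|\le1$ for which $L_C+|x|^2/(2\epsilon)$ is non-convex. The game with map $x+\epsilon F$ then has a non-convex loss, although its Jacobian is everywhere within $\epsilon$ of the identity.

The straight line is singled out by a different property, the bound that underlies the one-step regret analysis (see Appendix A.5).

**Theorem 4.** *Suppose that either one of the two inequalities in (1) holds, with $L_C(x)$ in place of $I(o,x)$, for every $x$ and every regular monotone game. Then $L$ is the straight-line rule.*

### 3.3 A No-Regret Algorithm

Although (3) has $2^N$ terms, a single random order gives an unbiased gradient.

---
**Algorithm 1** Random-Order Descent

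input: a step size $\eta>0$ and a point $x^1\in\mathcal X$
**for** $t=1,2,\dots$ **do**
  play $x^t$, then observe $C^t$ and $o^t$
  draw a uniform order $\pi$ and form $f_\pi$ from $(C^t,o^t)$ as in (2)
  let $x^{t+1}$ be the projection of $x^t-\eta\nabla f_\pi(x^t)$ onto $\mathcal X$
**end for**

---

**Corollary 1.** *Fix Shapley-convex games $C^1,\dots,C^T$ with $|\nabla C_i^t|\le\Lambda$, and arbitrary references $o^1,\dots,o^T$. With $\eta=D/(2N\Lambda\sqrt T)$, Algorithm 1 has expected two-step regret at most $2N\Lambda D\sqrt T$ for the Shapley losses. With exact gradients, the bound holds deterministically.*

*Proof.* The vector $g^t=\nabla f_\pi(x^t)$ has norm at most $2N\Lambda$ and conditional mean $\nabla f^t(x^t)$. For every $u\in\mathcal X$, projected gradient descent satisfies $\sum_t\langle g^t,x^t-u\rangle\le D^2/(2\eta)+\frac\eta2\sum_t|g^t|^2$ (Zinkevich 2003). Take expectations and use the convexity of $f^t$. $\square$

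Sampling $t$ as well as $\pi$ and averaging the iterates approximates the best profile in hindsight. The expected error in average loss is at most $\epsilon$ after $\lceil(2N\Lambda D/\epsilon)^2\rceil$ steps. Note that the algorithm is coupled: it uses derivatives of each cost with respect to other players' strategies.

### 3.4 Summary

The three rules agree on potential games. Beyond potential games, each meets a different requirement, as Table 1 records.

| Requirement | Rule | Status |
|---|---|---|
| Linear bounds on monotone games | Straight line | Unique |
| Convexity on socially-convex games | Shapley | Unique among local rules |
| Least non-convexity on monotone games | Detour | Optimal up to a constant factor |
| Convexity on monotone games | None | Impossible |

Table 1: The rule selected by each requirement.

## 4 Background and Related Work

The closest work is that of Gemp and Mahadevan (2016; 2017), who define the straight-line loss, prove its convexity for affine monotone maps, and give non-convex examples. Meng and Liu (2021) reformulate online monotone optimization so that no loss function is needed. Theorem 9 of Gemp and Mahadevan (2017), credited there to Peng Shi, shows by a Hessian computation that socially-convex games are monotone. Our Theorem 1 strengthens this to a decomposition and needs no derivatives.

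The function $\sum_i[C_i(x)-C_i(o_i,x_{-i})]$ of Nikaidô and Isoda (1955) is also convex-concave on socially-convex games, but it is not exact on potential games. Krauss (1985) and Fitzpatrick (1988) represent maximal monotone maps by saddle functions and convex functions on a doubled space. Theorem 3 shows that a loss cannot be convex on all monotone games while also being linear and exact.

For two players, (3) reduces to the familiar split into common-interest and zero-sum parts (Kalai and Kalai 2013; Hwang and Rey-Bellet 2020). Set functions with $Z_{S^c}=-Z_S$ are the games of threats of Kohlberg and Neyman (2018). The point of Theorem 1 is that social convexity passes to every component.

Random orders and straight lines are the classical methods of cost sharing (Shapley 1953; Shubik 1962; Aumann and Shapley 1974). Friedman and Moulin (1999) characterize the former using symmetry, scale invariance, and demand monotonicity. Sun and Sundararajan (2011) study when the two methods agree. That literature divides a single cost among the players. Here each player has her own cost, only the total credit matters, and convexity replaces the fairness axioms.

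The analytic tools behind Theorem 3 are classical. The lower bound adapts the translation averaging used to rule out bounded projections (Rudin 1962; Henkin 1967), together with the failure of sup-norm estimates for mixed derivatives (de Leeuw and Mirkil 1964). The detour rule is an averaged Poincaré homotopy operator (Iwaniec and Lutoborski 1993).

## 5 Applications

### 5.1 Resource Allocation

Let $C_i=\alpha_ix_i-\beta x_i/\sum_kx_k$ on $[\epsilon,1]^N$, with $\beta>0$. This game is socially-convex. By (3), its Shapley auto-welfare is, up to a constant,
$$\beta\sum_{0<|S|<N}(w_{|S|-1}+w_{|S|})\frac{\sum_{i\in S}x_i}{\sum_{i\in S}x_i+\sum_{i\notin S}o_i}-\sum_i\alpha_ix_i .$$
Each coalition bids against the reference bids of the rest, and every term is concave.

The straight-line auto-welfare is not concave for $o=(\epsilon,\dots,\epsilon)$ and small $\epsilon$. Indeed, by Equation (273) of Gemp and Mahadevan (2017), its ratio to $\log(1/\epsilon)$ tends to $\beta\big(1-|x|^2/(\sum_kx_k)^2\big)$. This limit is nonconstant and homogeneous of degree zero, so it is not concave on $(0,1]^N$.

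### 5.2 Minimax Games

If $N=2$ and $C_1=V=-C_2$, then (3) gives
$$\mathrm{Sh}_C(x;o)=V(x_1,o_2)-V(o_1,x_2).$$
Equation (21) of Gemp and Mahadevan (2017) states this formula for the straight line, where it can fail. With $o=0$, the straight-line rule multiplies a monomial of degree $a$ in $x_1$ and $b$ in $x_2$ by $(a-b)/(a+b)$. Thus $V=x_1^2x_2$ on $[0,1]^2$ has straight-line loss $x_1^2x_2/3$ and Shapley loss $0$.

The difference has a computational cost (see Appendix A.6).

**Proposition 2.** *Minimizing the straight-line loss is NP-hard for two-player convex-concave zero-sum games with cubic costs on boxes.*

### 5.3 Affine Games

Under both the straight-line and Shapley rules, the average profile during player $i$'s motion is $(o+x)/2$. The two rules therefore agree when $F$ is affine. In particular, the losses that Gemp and Mahadevan derive for gradient temporal difference learning and affine Wasserstein GANs are Shapley losses.

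## 6 Conclusion & Future Work

In socially-convex games, the non-convexity of auto-welfare comes from the straight line, and a uniformly random order is the only local remedy. In monotone games, no rule removes it, and the best rule reduces it to a logarithm of the Lipschitz constant of the Jacobian.

We have not determined how the constants in Theorem 3 depend on the dimension. We also lack a description of Shapley-convex games, in the style of Proposition 1, beyond the plane.

## A Appendix

Throughout, "$\Phi\pm f$ is convex" means that both functions are convex on $\mathcal X$.

### A.1 Theorem 1: Team Decomposition

The first identity in (3) follows from $w_k=w_{N-1-k}$.

For $i\notin S$, the probability that $B_i=S$ is $w_{|S|}$. Collecting the terms of (2) that are evaluated at $x[S]$ gives the third identity.

In $\sum_{S\ni i}Z_S$, the coefficient of $C_i$ is $\sum_{S\ni i}w_{|S|-1}=1$. For $j\ne i$, pair each $S\not\ni j$ with $S\cup\{j\}$. Their coefficients of $C_j$ are $-w_{|S|}$ and $w_{|S|}$, which cancel. This proves the second identity.

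In the sum of the games $(S,Z_S/2)$, player $i$ therefore pays
$$\tfrac12\sum_{S\ni i}Z_S-\tfrac12\sum_{S\not\ni i}Z_S=C_i .$$
Now write
$$Z_S=w_{|S|-1}\sum_{i}C_i-(w_{|S|-1}+w_{|S|})\sum_{i\notin S}C_i .$$
If $C$ is socially-convex, the first sum is convex, and each $C_i$ with $i\notin S$ is concave in $x_S$. Hence $Z_S$ is convex in $x_S$. Since $Z_S=-Z_{S^c}$, it is concave in $x_{-S}$. Each term $Z_S(x_S,o_{-S})$ of $\mathrm{Sh}_C$ is thus convex in $x$ and concave in $o$. $\square$

### A.2 Two Lemmas

Write $fe_i$ for the game in which player $i$ pays $f$ and the others pay nothing. Call $\Phi$ *separable* if $\Phi(x)=\sum_j\phi_j(x_j)$.

**Lemma 1** (Domination). *Let $L$ satisfy (b) of Theorem 2. Let $f$ and $\Phi$ be $C^\infty$, with $\Phi$ separable and $\Phi\pm f$ convex. Then $2\Phi\pm L_{fe_i}$ is convex.*

*Proof.* Averaging the two signs shows that $\Phi$, and hence each $\phi_j$, is convex. Consider the game
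$$C_i=\pm f-\Phi+3\phi_i,\qquad C_k=2\phi_k\quad(k\ne i).$$
Each cost is concave in the opponents' strategies. The total, $\Phi\pm f+\phi_i$, is convex. So $C$ is socially-convex. Its map is that of $\pm fe_i$ plus $2\nabla\Phi$, so its loss is $\pm L_{fe_i}+2\Phi-2\Phi(o)$. $\square$

**Lemma 2** (Rectangle Bound). *Write $x=(p,y)$, where $p=x_j$ and $y=x_{-j}$. Let $h$ be continuous, and let $\Psi=\psi(p)+\frac K2|y|^2$ with $\psi\in C^2$. If $\Psi\pm h$ is convex, then, with $v=p-p'$,*
$$|h(p,y)-h(p',y)-h(p,y')+h(p',y')|\le\sqrt K\,|y-y'|\int_0^1\sqrt{v^T\nabla^2\psi(p'+sv)\,v}\;ds .$$

*Proof.* If symmetric matrices satisfy $-M\preceq H\preceq M$, polarization gives $2|a^THb|\le a^TMa+b^TMb$. Replacing $(a,b)$ by $(\lambda a,b/\lambda)$ and optimizing over $\lambda$ gives
$$|a^THb|\le\sqrt{a^TMa\cdot b^TMb}.$$
For $h\in C^2$, apply this with $H=\nabla^2h$, $M=\nabla^2\Psi$, $a=(v,0)$, and $b=(0,y-y')$, and integrate over the rectangle.

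For continuous $h$, mollify both $h$ and $\Psi$. This preserves the hypotheses on compact convex subsets of the interior, and the Hessians of the mollified $\psi$ converge uniformly there. The bound follows for interior points, and then for all points by continuity. $\square$

### A.3 Theorem 2: Convexity Forces the Shapley Rule

Theorem 1 and Corollary 1 show that (a) implies (c).

**(c) implies (b).** Suppose $f=L_C$ is non-convex for a regular socially-convex game $C$. Since $f$ is continuous, it is not midpoint convex. So there are $u,v\in\mathcal X$ with midpoint $\bar x$, and $\delta>0$, such that
$$f(x)\ge\tfrac12\big(f(u)+f(v)\big)+\delta\quad\text{whenever }x\in\mathcal X\text{ and }\|x-\bar x\|_\infty\le\delta .$$
Take the set consisting of $C$ and $2n$ games with linear costs, whose maps are the signed coordinate vectors. All of these games are socially-convex.

If $\|x^t-\bar x\|_\infty\le\delta$, present $C$. Otherwise, present a linear game whose map $e$ satisfies $\langle e,x^t-\bar x\rangle>\delta$. In both cases, $f^t(x^t)\ge\frac12(f^t(u)+f^t(v))+\delta$. The regret of any deterministic learner is therefore at least $\delta T$.

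**(b) implies (a).** Translate so that $o=0$. We use induction on $N$, starting from $N=1$, where exactness determines the rule. For $N\ge2$, define the linear operators
$$E_if=L_{fe_i}-\mathrm{Sh}_{fe_i}(\cdot\,;0).$$
We must show that they vanish. Lemma 1 applies to both rules, so for separable $C^\infty$ functions $\Phi$,
$$\Phi\pm f\text{ convex}\quad\Longrightarrow\quad4\Phi\pm E_if\text{ convex}. \tag{4}$$

*Step 1: Idle players.* Fix $j$. A game among the other players extends to an $N$-player game by setting $C_j=0$ and ignoring $x_j$. This extension preserves social convexity and potentials. Applying $L$ to it and restricting to $x_j=0$ defines a local rule for $N-1$ players that satisfies (b). By induction, this is the Shapley rule.

When $x_j=0$, locality shows that $L_C(x)$ is unchanged if we restrict $C$ to $\{x_j=0\}$, delete player $j$, and extend again. The same is true of $\mathrm{Sh}_C$. Hence
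$$E_if(x)=0\quad\text{whenever some }x_j=0. \tag{5}$$

*Step 2: One factor at a time.* Fix $i$ and $j$, and write $x=(p,y)$ with $p=x_j$. Fix a vector $\xi\neq0$ and a $C^\infty$ function $b(y)$. Let $B$ bound $|b|$, $|\nabla b|$, and $\|\nabla^2b\|$. The variable $t=\langle\xi,p\rangle$ ranges over an interval $\mathcal I$ containing $0$.

For a $C^\infty$ function $a$, let $f=a(t)b(y)$, and let $\|a\|_\infty$ denote the maximum of $|a|$ on $\mathcal I$. Consider a direction $(v,u)$ and put $\tau=\langle\xi,v\rangle$. For every $\epsilon>0$, the second derivative of $f$ in this direction has absolute value at most
$$B\big(|a''(t)|+\epsilon a'(t)^2\big)\tau^2+B\big(\epsilon^{-1}+\|a\|_\infty\big)|u|^2 .$$
By (4), $4\Phi\pm E_if$ is convex for
$$\Phi=\phi(t)+\tfrac B2\big(\epsilon^{-1}+\|a\|_\infty\big)|y|^2,\qquad\phi''=B\big(|a''|+\epsilon a'^2\big).$$
This $\phi$ is only $C^2$, so we first apply (4) with $\sqrt{a''^2+\delta}$ in place of $|a''|$ and then let $\delta\to0$.

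Now fix $y$. Take $\epsilon=1$, apply Lemma 2 with $y'=0$, and use (5). It follows that $E_if(p,y)$ depends on $p$ only through $t$. Writing it as $(Ra)(t)$ defines a linear operator $R$ with $(Ra)(0)=0$ and, for $t'\le t$,
$$|Ra(t)-Ra(t')|\le4B|y|\sqrt{1+\|a\|_\infty}\int_{t'}^{t}\sqrt{|a''|+a'^2}. \tag{6}$$

For $a(t)=t$, let $\epsilon\to0$ instead, keeping $y$ fixed. Then $\phi''\to0$, so $Ra$ is both convex and concave. Hence $Ra(t)=\alpha t$ for some number $\alpha$.

We claim that $Ra=\alpha\,(a-a(0))$ for every $a$. Fix $t_0$ in the interior of $\mathcal I$, and define the seminorm
$$\sigma(a)=\limsup_{t\to t_0}\frac{|Ra(t)-Ra(t_0)|}{|t-t_0|}.$$
By (6), $\sigma(a)=0$ when $a'(t_0)=a''(t_0)=0$. Thus $\sigma(a)$ depends only on these two derivatives. If $a'(t_0)=0$, then for every $\omega>0$,
$$\sigma(a)=\frac{|a''(t_0)|}{\omega^2}\,\sigma\big(\cos\omega(\cdot-t_0)\big)\le\frac{|a''(t_0)|}{\omega^2}\cdot4B|y|\sqrt2\,\omega .$$
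Letting $\omega\to\infty$ gives $\sigma(a)=0$. For general $a$, apply this to $a(t)-a'(t_0)t$ to obtain $(Ra)'(t_0)=\alpha a'(t_0)$. This holds at every interior $t_0$, which proves the claim.

The number $\alpha$ does not depend on $\xi$. Indeed, taking $a(t)=t$ shows that $\xi\mapsto\alpha(\xi)\xi$ is linear, and a linear map for which every nonzero vector is an eigenvector is scalar. Powers of linear forms span the polynomials. So for every polynomial $q$,
$$E_i(qb)(p,y)=\alpha\cdot\big(q(p)-q(0)\big), \tag{7}$$
where $\alpha$ is independent of $q$ and $p$.

*Step 3: Products.* For each $j$, choose $\bar x_j\in\mathcal X_j$ and a linear form $\ell_j$ with $\ell_j(\bar x_j)=1$. In (7), we then have $\alpha=E_i(\ell_jb)(\bar x_j,y)$. Let $m(x)=\prod_j\ell_j(x_j)$. Applying (7) for $j=1,\dots,N$ in turn gives, for all polynomials $q_j$,
$$E_i\Big(\prod_jq_j\Big)(x)=\theta_i\prod_j\big(q_j(x_j)-q_j(0)\big),\qquad\theta_i=E_im(\bar x). \tag{8}$$

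*Step 4: The constants vanish.* Both rules are exact on the game in which everyone pays $m$. Hence $\sum_i\theta_i=0$. It remains to show that the $\theta_i$ are equal, and by relabeling it suffices to treat $\theta_1$ and $\theta_2$.

Let $\phi_j=\epsilon|x_j|^2$ for $j=1,2$, let $\phi_j=K|x_j|^2$ for $j\ge3$, and let $\Phi=\sum_j\phi_j$. The function $m$ is linear in each player's strategy. Therefore, given $\epsilon>0$, a sufficiently large $K$ makes $\Phi\pm m$ convex in $x_{-1}$ for each fixed $x_1$, and convex in $x_{-2}$ for each fixed $x_2$. Consider the game
$$C_1=\pm m-\Phi+3\phi_1,\qquad C_2=\mp m-\Phi+3\phi_2,\qquad C_k=2\phi_k\quad(k\ge3).$$
Each cost is concave in the opponents' strategies, and the total is $\phi_1+\phi_2$. So this game is socially-convex. Its map is that of $\pm(me_1-me_2)$ plus $2\nabla\Phi$.

Apply $L$ with one sign and the Shapley rule with the other, and add. By (8), $4\Phi\pm(\theta_1-\theta_2)m$ is convex. Fix $x_k=\bar x_k$ for $k\ge3$, so that the terms involving $K$ are constant, and let $\epsilon\to0$. Then $(\theta_1-\theta_2)\ell_1(x_1)\ell_2(x_2)$ is affine in $(x_1,x_2)$. This forces $\theta_1=\theta_2$.

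*Step 5: Approximation.* We now know that $E_i$ vanishes on polynomials. If $\|\nabla^2f\|\le\delta$ on $\mathcal X$, then (4) applies with $\Phi=\delta|x|^2/2$. Lemma 2 and (5) give
$$|E_if(x)|\le4\delta\,|x_1|\,|x_{-1}| .$$
Every $C^\infty$ function is a $C^2$ limit of polynomials on $\mathcal X$. Hence $E_i=0$. $\square$

### A.4 Theorem 3: The Least Non-Convexity

**(a) Lower bound.** Assume that $\kappa=\kappa_L(\gamma)$ is finite, and put $A=1+2\kappa$. Below, $c$ denotes constants that depend only on $\mathcal X$.

Let $s$ and $t$ be the first coordinates of players 1 and 2. Fix all other coordinates, and take a square $Q$ in the resulting $(s,t)$-plane that lies in the interior of $\mathcal X$. Rescaling costs as $C(\lambda x)/\lambda^2$ preserves $\|J\|$ and $\kappa$ and multiplies $\gamma$ by $\lambda$. So, after a translation and a rescaling, we may assume $Q=[0,2]^2$.

*Reduction to periodic fields.* Let $G=(G_1,G_2)$ be a $C^\infty$, $\mathbb Z^2$-periodic field in $(s,t)$. Padded with zeros, it is the map of the game with $C_1=\int G_1\,ds$, $C_2=\int G_2\,dt$, and all other costs zero. Write $L_G$ for its loss, restricted to the plane of $Q$. Define
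$$\|G\|_\gamma=\max\{\sup\|\nabla G\|,\ \mathrm{Lip}(\nabla G)/\gamma\}.$$
If $\|G\|_\gamma\le1$, then both $(x\pm G)/2$ are maps of games in $\mathcal M_\gamma$. Hence $\frac A2|x|^2\pm L_G$ is convex. By mollification and homogeneity, $\nabla L_G$ exists and is $A\|G\|_\gamma$-Lipschitz on $Q$ for every $G$.

Subtract from $L_G$ the affine function that agrees with it at $(0,0)$, $(1,0)$, and $(0,1)$. Call the result $u_G$. By Rolle's theorem, each partial derivative of $u_G$ vanishes somewhere in $Q$. So $\|u_G\|_{C^{1,1}(Q)}\le cA\|G\|_\gamma$.

Choose $\chi\in C_c^\infty((0,2)^2)$ whose integer translates sum to one, and set
$$UG=\sum_{k\in\mathbb Z^2}(\chi u_G)(\cdot+k).$$
The operator $U$ is linear, $UG$ is periodic, and
$$\|UG\|_{C^{1,1}}\le cA\|G\|_\gamma. \tag{9}$$
A periodic function $P$ takes the same value at the three interpolation points. Exactness therefore gives $U\nabla P=P-P(0)$.

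*Averaging.* Define
$$\bar UG(x)=\int_{[0,1]^2}U[G(\cdot-a)](x+a)\,da .$$
The integrand is continuous in $a$ by (9). The operator $\bar U$ satisfies (9), commutes with translations, and sends $\nabla P$ to $P$ plus a constant for periodic $P$. Difference quotients of $G$ converge in $\|\cdot\|_\gamma$, so $\bar U$ also commutes with differentiation.

For every periodic $\Gamma\in C^\infty$, it follows that
$$\partial_s^2\partial_t^2\Gamma=\partial_s^2\partial_t^2\,\bar U(\partial_s\Gamma,\partial_t\Gamma)=\partial_t^2\,\bar U(\partial_s^3\Gamma,0)+\partial_s^2\,\bar U(0,\partial_t^3\Gamma).$$
By (9),
$$|\partial_s^2\partial_t^2\Gamma(0)|\le cA\big(\|(\partial_s^3\Gamma,0)\|_\gamma+\|(0,\partial_t^3\Gamma)\|_\gamma\big). \tag{10}$$

*The test function.* Let $r^2=s^2+t^2+\gamma^{-2}$, with $\gamma\geq1$. Let $\Gamma$ be the periodization of $\zeta\,s^2t^2\log r^2$, where $\zeta$ is a fixed cutoff supported in $(-\frac12,\frac12)^2$ and equal to one near the origin. The left side of (10) equals $8\log\gamma$.

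Outside a fixed neighborhood of the lattice, the derivatives of $\Gamma$ of order at most five are bounded uniformly in $\gamma$. Near the origin, derivatives of $\log r^2$ of order $k\ge1$ are $O(r^{-k})$. Since $\partial_s^3(s^2t^2)=0$, every term of $\partial_s^3\Gamma$ has at least one derivative on the logarithm. So the first derivatives of $\partial_s^3\Gamma$ are $O(1)$, and its second derivatives are $O(1/r)=O(\gamma)$. The same holds for $\partial_t^3\Gamma$.

Thus (10) gives $8\log\gamma\le c(1+2\kappa)$, which proves (a) for large $\gamma$.

**(b) The detour rule.** Fix a unit vector $d$ and put $y=\theta x+(1-\theta)z$. The second derivative of the detour loss at $x$ in direction $d$ is
$$\int_0^1\!\Big[2\theta\int\rho(z)\,d^TJ(y)d\,dz+\theta^2H(\theta)\Big]d\theta,\qquad H(\theta)=\int\rho(z)\,\langle(\partial_d^2F)(y),x-z\rangle\,dz .$$
The first term is nonnegative by monotonicity, and $|H(\theta)|\le\gamma D$.

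The derivative of $J(y)d$ with respect to $z$ in direction $d$ is $(1-\theta)(\partial_d^2F)(y)$. Integrating by parts gives
$$H(\theta)=-\frac1{1-\theta}\int\big\langle J(y)d,\ \partial_d\rho(z)\,(x-z)-\rho(z)\,d\big\rangle\,dz .$$
Hence $|H(\theta)|\le M/(1-\theta)$, where $M=1+D\int|\nabla\rho|$. For $\gamma D\ge M$, we conclude that
$$\kappa_L(\gamma)\le\int_0^1\min\Big\{\gamma D,\frac M{1-\theta}\Big\}d\theta=M\Big(1+\log\frac{\gamma D}M\Big).$$

**(c) The other two rules.** Translate so that $o=0$. Let $C_2=t\sin(\gamma s)/\gamma$, with all other costs zero. Its map $G$ is such that both $(x\pm G)/2$ come from games in $\mathcal M_\gamma$. As in (a), $|\partial_s^2L_C|\le1+2\kappa_L(\gamma)$ on $\mathcal X$.

Both losses have the form $t\,h(\gamma s)/\gamma$. For the Shapley rule, $h(v)=\frac12\sin v$. For the straight line, $h(v)=(1-\cos v)/v$. In each case $h''(\pm1)\ne0$, and $\partial_s^2L_C=\gamma t\,h''(\gamma s)$.

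Because $\mathcal X$ is a product containing $0$, for large $\gamma$ it contains a point with $|s|=1/\gamma$ and $|t|$ at least half its width in that coordinate. Evaluating at this point proves (c). $\square$

### A.5 Theorem 4: Linear Bounds Force the Straight Line

Translate so that $o=0$, and fix $x$ and a regular game $C$. Choose orthonormal coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ with $x$ on the $t$-axis, and split $F=(F^\parallel,F^\perp)$ accordingly. The potential
$$P(t,z)=\int_0^tF^\parallel(s,0)\,ds+\langle F^\perp(t,0),z\rangle$$
satisfies $\nabla P=F$ on the axis. Both rules are exact, so we may subtract $P$ from every cost and assume that $F=0$ on the axis. Then $I(0,x)=0$, and we must show that $L_C(x)=0$.

Since $\partial_tF=O(|z|)$ on $\mathcal X$, there is a constant $M$ such that every direction $d=(\tau,u)$ satisfies
$$|d^TJd|\le M\big(|z|\tau^2+|\tau||u|+|u|^2\big).$$
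Let $\phi=\epsilon t^2+Kt^2|z|^2+K'|z|^2$. Then
$$d^T\nabla^2\phi\,d\ge(2\epsilon+2K|z|^2)\tau^2-8K|t||z||\tau||u|+2K'|u|^2 .$$
Take $K=M^2/\epsilon$, so that $2\epsilon+2K|z|^2-M|z|\ge\epsilon$. A sufficiently large $K'$ then makes both $\nabla\phi\pm F$ monotone on $\mathcal X$.

For these two games, the loss at $x$ is $\epsilon|x|^2\pm L_C(x)$. The lower bound in (1) is $0$, and the upper bound is $2\epsilon|x|^2$. Either bound gives $|L_C(x)|\le\epsilon|x|^2$. Let $\epsilon\to0$. $\square$

### A.6 Two-Player Games

**Proposition 1.** Sufficiency follows from Theorem 1, since (2) is linear and exact on $C^2$ games.

For necessity, let $P=(C_1+C_2)/2$ and $V=(C_1-C_2)/2$. By (3),
$$\mathrm{Sh}_C(x;o)=P(x)-P(o)+V(x_1,o_2)-V(o_1,x_2).$$
Choose $C^2$ functions $a$ and $b$ with
$$a''(x_1)=\min_{o_2}\partial_1^2V(x_1,o_2),\qquad b''(x_2)=\min_{o_1}\big(-\partial_2^2V(o_1,x_2)\big).$$
At each $x$, a single $o$ attains both minima. For that $o$, the Hessian of $\mathrm{Sh}_C(\cdot\,;o)$ at $x$ equals that of $P+a+b$. So $P+a+b$ is convex. By construction, $V-a+b$ is convex-concave. The gradient of the former and the zero-sum map of the latter add up to $F$. $\square$

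**Proposition 2.** Let $r_1,\dots,r_d$ be an instance of Partition. Player 1 chooses $p\in[0,\frac54]^d$ and player 2 chooses $y\in[0,1]^d$. Let
$$V=\sum_k\big(3y_kp_k^2+y_k-p_k\big)+q(p),\qquad q(p)=\Big(\sum_kr_k\big(p_k-\tfrac78\big)\Big)^2 .$$
This function is convex in $p$ and affine in $y$. With $o=0$, the straight-line loss is
$$\sum_k\big(y_k(p_k^2-1)-p_k\big)+q(p)-q(0).$$
Minimizing the $k$th summand over $y_k$ gives $\min\{p_k^2-p_k-1,\,-p_k\}$. This is at least $-\frac54$, with equality exactly when $p_k-\frac78=\pm\frac38$. So the minimum loss equals $-\frac54d-q(0)$ if and only if $\sum_k\pm r_k=0$ for some choice of signs. $\square$
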